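# Differentially Private Tracking of the Best Expert Based on Discounted-Normal-Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a differentially private learner can track the best of $N$ experts over $T$ rounds against an oblivious adversary. For comparators with $S$ switches, Asi, Raman and Saha (2025) leave a polynomial gap between their upper and lower bounds. We close it, up to logarithmic factors in the privacy term, with an $\varepsilon$-differentially private algorithm whose expected regret is
$$O\Big(\sqrt{(S+1)T\ln N}+\frac{(S+1)\ln N}{\varepsilon}\,\ln(NT)\ln T\Big)$$
for all $S$ simultaneously. The first term is the non-private minimax rate. A similar bound holds on every interval and against every sequence of mixtures of experts. Our method follows Zhang et al. (2022), who merge learners one at a time with Discounted-Normal-Predictor to handle switching costs. We show that this way of merging can be made private at an additive cost. We then apply it to a private shortlist of constantly many experts, whose gains pay for its own updates.

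## 1 Introduction

In learning with expert advice, an oblivious adversary fixes losses $\ell_1,\ldots,\ell_T\in[0,1]^N$, where $N,T\ge2$. In round $t$, the learner chooses a distribution $\mathbf w_t\in\Delta_N$, plays an expert drawn from it, and observes $\ell_t$. Each loss vector often describes one person, so the learner's choices should reveal little about it. Call two loss sequences *neighboring* if they differ in one round. An algorithm is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if, between neighboring sequences, the probability of any set of output sequences changes by a factor of at most $e^\varepsilon$. We assume $0<\varepsilon\le1$.

When the environment changes, a fixed expert is a weak benchmark. For an interval $[r,s]$ of length $\tau$ and comparators $\mathbf u_r,\ldots,\mathbf u_s\in\Delta_N$, we therefore consider
$$\mathbb E\sum_{t=r}^s\langle\ell_t,\mathbf w_t-\mathbf u_t\rangle,\qquad\text{with path-length}\quad P=\frac12\sum_{t=r}^{s-1}\|\mathbf u_{t+1}-\mathbf u_t\|_1. \tag{1}$$
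The comparators may depend on the losses, but not on the learner's randomness. Taking $P=0$ gives *adaptive regret*. Taking $[r,s]=[1,T]$ and a sequence of experts with at most $S$ switches gives *tracking regret*, for which $P\le S$.

Asi, Raman and Saha (2025) initiated the study of private tracking. For oblivious adversaries, they prove the bounds
$$O\Big(\sqrt{ST\ln(NT)}+\frac{S\,T^{1/3}\ln(T/\delta)\ln(NT)}{\varepsilon^{2/3}}\Big)\quad\text{and}\quad\Omega\Big(\sqrt{ST\ln N}+\frac{S\ln(N/S)}{\varepsilon}\Big), \tag{2}$$
where the upper bound uses the weaker notion of $(\varepsilon,\delta)$-DP. They also give a $\widetilde O(\sqrt{ST}/\varepsilon)$ bound that holds against adaptive adversaries.

For a fixed comparator, regret $\widetilde O(\sqrt T+1/\varepsilon)$ was recently obtained in *A Few Experts Suffice* (2026). The usual reduction from tracking to a fixed comparator replaces $\ln N$ by $S\ln(NT)$, which turns that bound into $\widetilde O(S^2\sqrt T+S^5/\varepsilon)$. It therefore does not close the gap in (2).

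We approach the problem through a method designed for another purpose. To control switching costs on every interval, Zhang et al. (2022) merge learners *sequentially* by Discounted-Normal-Predictor, a two-way combiner with a single bounded state. This design is well suited to privacy. In a sequential merge, the input of each combiner is independent of that combiner's noise. With a suitable update rule, one loss vector also has only constant total influence on the increments of the state.

Merging $N$ experts directly would cost a factor polynomial in $N$. We therefore merge a shortlist of constant size, and use a second idea from the same line of work: gains can pay for switches. Each renewal of our shortlist brings a gain in expectation. After $O(\ln N)$ renewals, these gains cover the cost of discarding all past data, which stops the privacy loss from accumulating.

The resulting algorithm is $\varepsilon$-DP and bounds (1) by
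$$O\Big(\sqrt{\tau D}+\frac{D\ln(NT)\ln T}{\varepsilon}\Big),\qquad D=(1+P)\ln(2N)+\ln\frac T\tau. \tag{3}$$
It improves on earlier results in three ways.

1. The tracking regret is optimal up to a constant in the non-private term, and up to $O(\ln(NT)\ln T)$ in the privacy term. For example, when $S=\sqrt T$ and $\varepsilon=T^{-1/4}$, the three earlier upper bounds above are at least linear in $T$, while ours is $\widetilde O(T^{3/4})$.
2. Unlike the upper bound in (2), it holds under pure privacy and needs no knowledge of $S$.
3. To our knowledge, it is the first private algorithm for adversarial losses with regret $O(\sqrt{\tau\ln(NT)})+\mathrm{polylog}(NT)/\varepsilon$ on every interval.

Our guarantees hold in expectation. The absolute constants were chosen to keep the proofs short and are very large.

## 2 Related Work

### 2.1 Tracking and Adaptive Regret

Tracking regret goes back to Herbster and Warmuth (1998). Our reference weights use their later idea of projecting onto a truncated simplex (Herbster and Warmuth, 2001). Adaptive regret was introduced by Hazan and Seshadhri (2007) and refined by Daniely et al. (2015), and Jun et al. (2017) obtain an $O(\sqrt{\tau\ln(NT)})$ bound. Luo and Schapire (2015) pass from intervals to changing mixtures of experts by a decomposition that we also use. Pasteris et al. (2024) obtain switching regret without a $\ln T$ factor for all segmentations at once. None of these works considers privacy.

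### 2.2 Private Learning with Expert Advice

Agarwal and Singh (2017) use tree aggregation (Dwork et al., 2010; Chan et al., 2011) to obtain an additive privacy cost that is polynomial in $N$. We borrow their device of padding the noise so that it has the same law in every round. Asi et al. (2023, 2024) privatize algorithms that rarely switch, reaching a privacy cost of $\widetilde O(T^{1/3}/\varepsilon^{2/3})$. The former paper also shows that adaptive adversaries are much harder than oblivious ones. Li and Ye (2026) give small-loss bounds.

Up to doubly logarithmic factors, Theorem 5 of *A Few Experts Suffice* (2026) gives static regret $O(\sqrt T\ln^2T\ln^2N+\varepsilon^{-1}\ln^9T\ln^5N)$. That work also follows a few experts at a time, and keeps the randomness used for prediction out of the choice of those experts. Restarted copies of its algorithm could be fed to our meta-algorithm, but both terms of the regret would inherit its logarithmic factors. Small pools of experts appear earlier in learning with bounded memory (Peng and Zhang, 2023).

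We use three standard facts (Dwork and Roth, 2014, Chapters 2 and 3). Here $\mathrm{Lap}(\nu)$ has density $e^{-|x|/\nu}/(2\nu)$, and the *sensitivity* of a statistic is its largest change between neighboring inputs.

- **Laplace mechanism.** Adding independent $\mathrm{Lap}(\nu)$ noise to each coordinate of a vector with $\ell_1$-sensitivity $\sigma$ is $(\sigma/\nu)$-DP.
- **Composition.** If mechanism $j$ is $\varepsilon_j$-DP for every fixed value of the earlier outputs, then the joint output, and any post-processing of it, is $(\sum_j\varepsilon_j)$-DP.
- **AboveThreshold$(\nu)$.** Draw $\zeta_0\sim\mathrm{Lap}(\nu)$. For each incoming query $Q$, draw a fresh $\zeta\sim\mathrm{Lap}(2\nu)$, and halt if $Q+\zeta\ge\zeta_0$. If every query has sensitivity at most $\sigma$, the halting index is $(2\sigma/\nu)$-DP (their Theorem 3.23).

### 2.3 Discounted-Normal-Predictor

In bit prediction, the learner picks a confidence $c_t\in[0,1]$, sees $b_t\in[-1,1]$, and earns $c_tb_t$. Discounted-Normal-Predictor (Kapralov and Panigrahy, 2010) keeps a discounted sum $x_t$ of past bits and predicts a rapidly growing function of it. Daniely and Mansour (2019) project $x_t$ onto a bounded range, and obtain guarantees on every interval, with switching costs.

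Zhang et al. (2022) prove such guarantees for a conservative update rule, and use them to merge gradient descent learners from the slowest to the fastest. Their argument rests on two properties. A merge does almost no harm to its first input, however long the interval. It also competes with its second input on that input's own time scale. We establish both properties under privacy.

## 3 Main Results

We present the private meta-algorithm, then the shortlist and the complete algorithm, and finally the regret bounds.

### 3.1 The Meta-algorithm

Given $\gamma\in(0,1/2]$ and $Z\in(0,1]$, define
$$h(x)=\Pi_{[0,1]}\big[Z(e^{\gamma x}-1)\big],\qquad U=\frac{\ln(1+1/Z)}{\gamma},\qquad X=\Big[-\frac1\gamma,\;U+\frac1\gamma\Big],$$
where $\Pi$ denotes projection. Let $H=\lfloor\log_2T\rfloor+1$. A *dyadic interval* is a subset of $[T]$ of the form $\{(l-1)2^j+1,\ldots,l2^j\}$. Each round lies in at most $H$ dyadic intervals. The binary expansion of $t-1$ partitions $[1,t-1]$ into at most $H$ of them.

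> **Algorithm 1: Private-DNP$(\gamma,Z)$**
>
> Set $x_1=0$. Draw an independent $\mathrm{Lap}(1/(4H\gamma))$ variable for each dyadic interval. For $t=1,\ldots,T$:
>
> 1. Let $\xi_t$ be the sum of the variables in the partition of $[1,t-1]$, padded with fresh independent copies to exactly $H$ terms.
> 2. Predict $c_t=h(x_t+\xi_t)$ and receive $b_t$.
> 3. Set $x_{t+1}=\Pi_X[x_t+b_t-\gamma]$.

We depart from the predictor of Zhang et al. (2022) in two ways. First, the state is bounded by projection, as in Daniely and Mansour (2019), because the privacy proof needs a monotone and non-expansive update. Second, a constant leak replaces the discount, and the confidence grows exponentially, in the spirit of Sani et al. (2014). This form of growth survives averaging over the noise.

**Theorem 1.** *Algorithm 1 is $16H^2\gamma$-DP with respect to changing one bit. Let $W=(\ln(1+1/Z)+3)/\gamma$. For any fixed bits in $[-1,1]$ and any interval $[r,s]$ of length $\tau$,*
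$$\mathbb E\sum_{t=r}^sc_tb_t\ \ge\ \max\Big(-Z\gamma\tau,\ \sum_{t=r}^sb_t-2\gamma\tau\Big)-W.$$

To merge two sequences $\mathbf w_t^1,\mathbf w_t^2\in\Delta_N$, we run Algorithm 1 on $b_t=\langle\ell_t,\mathbf w_t^1-\mathbf w_t^2\rangle$ and output $\mathbf w_t=(1-c_t)\mathbf w_t^1+c_t\mathbf w_t^2$. We call this procedure **Combiner$(\gamma,Z)$**. Its regrets to the two inputs in round $t$ are $-c_tb_t$ and $(1-c_t)b_t$, so Theorem 1 immediately gives the following.

**Corollary 2.** *For fixed input sequences, Combiner$(\gamma,Z)$ is $16H^2\gamma$-DP, and on every interval*
$$\mathbb E\sum_{t=r}^s\langle\ell_t,\mathbf w_t-\mathbf w_t^1\rangle\le W+Z\gamma\tau, \tag{4}$$
$$\mathbb E\sum_{t=r}^s\langle\ell_t,\mathbf w_t-\mathbf w_t^2\rangle\le W+2\gamma\tau. \tag{5}$$

**Remark.** By conditioning, (4) and (5) also hold for random inputs that are independent of the combiner's own noise. This is always the case in a sequential merge.

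### 3.2 Private Tracking

Fix $\eta\in(0,1]$ and set
$$\beta=e^{-13},\quad m=\lceil e^{34}\rceil,\quad\Lambda=\ln\frac N\beta,\quad M=\lceil2\Lambda\rceil,\quad\nu=\frac1{12\ln(2T)}.$$

**Reference weights.** We keep a distribution $p_t$, which is never released. It starts from the uniform distribution and follows
$$p_{t+1}(i)=\max\Big(\frac\beta N,\ p_t(i)\,e^{\mu_t-\eta\ell_t(i)}\Big), \tag{6}$$
where $\mu_t$ makes the entries sum to one. The sum is continuous in $\mu_t$, at most $1$ at $\mu_t=0$, at least $1$ at $\mu_t=\eta$, and strictly increasing wherever it exceeds $\beta$. Hence $\mu_t\in[0,\eta]$ is uniquely defined. The *gain* of expert $i$ in round $t$ is $\mu_t-\eta\ell_t(i)\in[-\eta,\eta]$.

**Slots and routes.** The shortlist has $2m$ *slots*, each of which recommends one expert per round. A *route* over an interval chooses one slot for each round. Its loss and gain are those of the recommended experts. Its *segments* are the maximal runs during which it stays with one slot.

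> **Algorithm 2: Shortlist$(\eta)$**
>
> Rounds are divided into *phases*, and each block of $M$ consecutive phases is an *epoch*. At the first round of each epoch, reset $p_t$ to uniform. A phase starting at round $a$ uses fresh randomness and runs as follows.
>
> 1. *Anchors.* Each of the first $m$ slots independently draws an expert from $p_a$ and recommends it throughout the phase.
> 2. *Scouts.* Each of the other $m$ slots draws its own independent exponential variables $\theta_1,\ldots,\theta_N$ of mean one, and runs its own AboveThreshold$(\nu)$. In each round $t$, before recommending, it submits the queries $\ln(p_t(i)/\theta_i)-10$ for $i=1,\ldots,N$. If the test halts at expert $i$, the slot recommends $i$ for the rest of the phase. Until then it recommends expert $1$.
> 3. *Stopping.* Let $V_t$ be the largest gain of a route over $[a,t-1]$ with at most two segments, and let $V_a=0$. At the start of each round $t>a$, before the scouts act, submit $|V_t+3|-6$ to a further AboveThreshold$(\nu)$. If it halts, the next phase starts at round $t$.

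The random thresholds of the scouts are related to the perturbed leader of Kalai and Vempala (2005). Restarting after a fixed number of changes was used for another purpose by Altschuler and Talwar (2018).

**Theorem 3.** *The phases and recommendations of Algorithm 2 are $144\,mM\eta\ln(2T)$-DP. For every interval $[r,s]$ and every expert $i$,*
$$\mathbb E\,\min_{\pi}\Big(\mathrm{loss}(\pi)+\frac{\kappa(\pi)}{2\eta}\Big)\ \le\ \sum_{t=r}^s\ell_t(i)+\frac{2\Lambda+35}{\eta},$$
*where $\pi$ ranges over routes on $[r,s]$ and $\kappa(\pi)$ is the number of segments of $\pi$.*

**Remark.** Theorem 3 bounds the regret *with switching cost* of the best route. The cost $1/(2\eta)$ per segment is what a chain of combiners needs in order to follow that route online.

We now apply sequential merging twice, first to the slots and then to the learning rates. Let
$$\Gamma=144\,mM\ln(2T)+(512m^2+16)H^2=O\big(\ln(NT)\ln T\big).$$
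Let $K$ be the least positive integer with $2^{-K}\varepsilon/\Gamma\le1/\sqrt T$, and put $\eta_k=2^{k-K-1}\varepsilon/\Gamma$ for $k\in[K]$.

> **Algorithm 3: Private Tracking**
>
> 1. For each $k\in[K]$, run Shortlist$(\eta_k)$ and view each slot as a sequence of point masses. Starting from slot $1$, merge in slots $2,\ldots,2m$ one at a time, each as the second input of a Combiner$(16m\eta_k,1)$. Call the result $\mathcal A^k$.
> 2. Set $\mathcal B^1=\mathcal A^1$. For $k\ge2$, let $\mathcal B^k$ be Combiner$(\eta_k,4^{-k})$ with first input $\mathcal B^{k-1}$ and second input $\mathcal A^k$.
> 3. In each round, advance all components in this order and output the distribution of $\mathcal B^K$.

All components use independent randomness. Since $16m\eta_K\le1/2$, all parameters are admissible. One can compute $\mu_t$ by sorting and $V_t$ by dynamic programming, so a round takes $N\,\mathrm{polylog}(NT)$ arithmetic operations.

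### 3.3 Theoretical Guarantees

**Theorem 4.** *Algorithm 3 is $\varepsilon$-DP. There is an absolute constant $C$ such that, for every loss sequence, every interval $[r,s]$ of length $\tau$, and all comparators $\mathbf u_r,\ldots,\mathbf u_s\in\Delta_N$,*
$$\mathbb E\sum_{t=r}^s\langle\ell_t,\mathbf w_t-\mathbf u_t\rangle\le C\Big(\sqrt{\tau D}+\frac{D\ln(NT)\ln T}{\varepsilon}\Big),$$
*where $D$ is defined in (3).*

**Remark.** Three special cases are worth stating.

1. With $[r,s]=[1,T]$ and $P\le S$, we obtain the tracking bound in the abstract.
2. With $P=0$, the adaptive regret is $O\big(\sqrt{\tau\ln(NT/\tau)}+\varepsilon^{-1}\ln^2(NT)\ln T\big)$.
3. With both restrictions, the static regret is $O\big(\sqrt{T\ln N}+\varepsilon^{-1}\ln N\ln(NT)\ln T\big)$, which improves both terms of the bound quoted in Section 2.2.

The first term of the tracking bound matches the lower bound in (2). The privacy term of that lower bound vanishes when $S\ge N$, but the standard packing argument gives a version without this restriction.

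**Proposition 5.** *Let $0\le S<T$. Every $\varepsilon$-DP algorithm has expected tracking regret at least $\frac18\min\big(T,(S+1)\ln N/\varepsilon\big)$ on some loss sequence.*

The proof is in Appendix A. Thus our privacy term is optimal up to $O(\ln(NT)\ln T)$. Moreover, privacy costs only a constant factor whenever $\varepsilon\ge\ln(NT)\ln T\sqrt{(S+1)\ln N/T}$.

## 4 Analysis

We prove the three theorems first, and the supporting lemmas afterwards.

### 4.1 Proof of Theorem 1

**Privacy.** Suppose two bit sequences differ only in round $t_0$, and let $\delta_t=x_t-x_t'$ be the difference of their states. Then $\delta_t=0$ for $t\le t_0$, and $|\delta_{t_0+1}|\le2$. In every later round, both states pass through the same nondecreasing $1$-Lipschitz map, so $\delta_{t+1}$ lies between $0$ and $\delta_t$. Hence
$$\sum_t|\delta_{t+1}-\delta_t|\le4.$$

The vector of sums $\sum_{t\in I}(x_{t+1}-x_t)$, indexed by dyadic intervals $I$, therefore has $\ell_1$-sensitivity at most $4H$. Its noisy version is $16H^2\gamma$-DP by the Laplace mechanism. The values $x_t+\xi_t$ are obtained from it by post-processing.

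**Reward.** Every $\xi_t$ has the law of a sum $\xi$ of $H$ independent $\mathrm{Lap}(1/(4H\gamma))$ variables, and $x_t$ is deterministic. Thus $\mathbb Ec_t=g(x_t)$, where $g(x)=\mathbb Eh(x+\xi)$ is nondecreasing with values in $[0,1]$.

Since $\mathbb Ee^{2H\gamma\xi}=(4/3)^H$, we have $\Pr(\xi\ge1/\gamma)\le(4/3)^He^{-2H}\le4^{-H}\le1/(2T)$. The noise is symmetric, $h=0$ on $(-\infty,0]$, and $h=1$ on $[U,\infty)$. Therefore
$$g(-1/\gamma)\le\frac1{2T},\qquad1-g(U+1/\gamma)\le\frac1{2T}. \tag{7}$$

The function $h(x)+Z=\Pi_{[Z,1+Z]}[Ze^{\gamma x}]$ grows by a factor of at most $e^{\gamma z}$ when its argument increases by $z\ge0$. By averaging, the same holds for $g+Z$. Integrating gives, for both $y\ge x$ and $y<x$,
$$\int_x^y\big(g(z)+Z\big)\,dz\le\big(g(x)+Z\big)\frac{e^{\gamma(y-x)}-1}{\gamma}.$$

Take $x=x_t$ and $y=y_t:=x_t+b_t-\gamma$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we have $e^{\gamma b_t-\gamma^2}\le1+\gamma b_t$. With $\Phi(x)=\int_0^xg(z)\,dz$ and $\Psi(x)=\Phi(x)-x$, it follows that
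$$\Phi(y_t)-\Phi(x_t)\le g(x_t)b_t+Z\gamma,\qquad\Psi(y_t)-\Psi(x_t)\le\big(g(x_t)-1\big)b_t+2\gamma. \tag{8}$$

The projection moves $y_t$ by at most $2$. It can increase $\Phi$ only when $y_t<-1/\gamma$, and $\Psi$ only when $y_t>U+1/\gamma$. By (7), either increase is at most $1/T$.

Both potentials vary by at most $U+2/\gamma$ on $X$. Summing (8) over $[r,s]$ and using $U+2/\gamma+\tau/T\le W$ proves both reward bounds. ∎

### 4.2 Proof of Theorem 3

**Privacy.** We first need the stability of the reference weights.

**Lemma 6.** *Run (6) from a fixed round without resetting. Then every $\ln p_t(i)$, and every sum of $\mu_t$ over consecutive rounds, has sensitivity at most $2\eta$.*

Consider a phase with a given starting round and a given start of its epoch. Its output can be generated in three steps, with (6) continued until round $T$.

- Draw the anchors. Each draw is $2\eta$-DP by Lemma 6.
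- Run the scouts until round $T$. For every fixed $\theta$, each scout is $(4\eta/\nu)$-DP.
- Run the stopping test, and discard all recommendations after the phase ends. Given the recommendations, the gain of each route has sensitivity at most $3\eta$, and hence so does $|V_t+3|-6$. This step is $(6\eta/\nu)$-DP.

By composition, the phase is $(12m\eta/\nu)$-DP.

Now fix a complete output of Algorithm 2, which determines all phases and epochs. Its probability is a product with one factor per phase. Each factor depends only on the losses from the start of its epoch to the last round of its phase. Changing one loss vector therefore affects at most $M$ factors, each by a ratio of at most $e^{12m\eta/\nu}$. This gives the stated privacy bound.

**Regret.** Draw the noise of the stopping tests in advance, for all possible starting rounds. There are at most $T^2$ such variables, and each exceeds $1/2$ in absolute value with probability at most
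$$\omega:=e^{-1/(4\nu)}=(2T)^{-3}.$$
Let $\mathcal E$ be the event that none of them does, so that $\Pr(\mathcal E^c)\le1/T$. Until the last step of the proof, we condition on any values of these variables in $\mathcal E$.

The next lemma says that a phase is unlikely to stop without a gain.

**Lemma 7.** *For each phase there is a failure event, of probability at most $1/26$ given the earlier phases, with the following property. If the event does not occur and the stopping test halts at round $a'$, then $V_{a'}\ge2$.*

We also have bounds that hold surely. In every round $t$ of a phase, either $t=a$ or the test did not halt, so $-10<V_t<4$. Extending the best route by one round gives $V_{t+1}>-11$.

Now let $[r',s']$ lie within a phase. Restrict the route that attains $V_{s'+1}$ to $[r',s']$. The result has at most two segments and gain at least
$$V_{s'+1}-V_{r'}\ge-15. \tag{9}$$

Let $J$ be the number of phases that start in $[r,s]$, and let $F$ be the number of these whose failure event occurs. Whether a phase starts at a given round is decided before its anchors and scouts are drawn. Summing over rounds gives $\mathbb EF\le\mathbb EJ/26$.

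The phases cut $[r,s]$ into at most $J+1$ pieces. If $J\ge1$, the first $J-1$ phases that start in $[r,s]$ are completed inside it. Each has a route with at most two segments, whose gain is at least $2$ if the phase does not fail and at least $-11$ otherwise. We apply (9) to the remaining pieces, of which there are at most two. Concatenating gives, also when $J=0$, a route $\pi$ with
$$\kappa(\pi)\le2(J+1),\qquad\mathrm{gain}(\pi)\ge2(J-1)-13F-30.$$

Within an epoch, (6) shows that the gain of expert $i$ over rounds $v,\ldots,v'-1$ is at most $\ln(p_{v'}(i)/p_v(i))\le\Lambda$, where $p_{v'}$ is taken before any reset. At most $J/M+2$ epochs meet $[r,s]$. Hence the total gain of $i$ is at most $J/2+2\Lambda$.

The terms $\mu_t$ cancel in the difference of the two gains, so
$$\eta\Big(\mathrm{loss}(\pi)-\sum_{t=r}^s\ell_t(i)\Big)+\frac{\kappa(\pi)}2\le2\Lambda+33-\frac J2+13F.$$
The right side has expectation at most $2\Lambda+33$.

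On $\mathcal E^c$, we use a route with one segment. The left side is then at most $T+1/2$, which adds at most $2$ to the expectation. Dividing by $\eta$ completes the proof. ∎

### 4.3 Proof of Theorem 4

**Privacy.** No component reads the output of a later one. The joint output therefore has the same law as if the components were run one after another over all $T$ rounds. By Theorem 3 and Corollary 2, the components with index $k$ cost at most
$$144\,mM\eta_k\ln(2T)+2m\cdot16H^2\cdot16m\eta_k+16H^2\eta_k=\Gamma\eta_k.$$
The total is at most $2\Gamma\eta_K=\varepsilon$.

**Regret of $\mathcal A^k$.** Condition on the output of Shortlist$(\eta_k)$. This fixes the minimizing route in Theorem 3. Consider one of its segments, of length $\tau'$, on which it follows slot $j$.

Apply (5) to the combiner that adds slot $j$ (if $j>1$), and (4) to every later combiner. With $\gamma=16m\eta_k$ and $Z=1$, we have $W\le4/\gamma$. So the expected regret of $\mathcal A^k$ to slot $j$ on this segment is at most
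$$2m\Big(\frac4\gamma+2\gamma\tau'\Big)=\frac1{2\eta_k}+64m^2\eta_k\tau'.$$

Let $\rho_t(i)$ be the unconditional expected loss of $\mathcal A^k$ in round $t$, minus $\ell_t(i)$. Summing over segments and applying Theorem 3 gives, for every interval $I$ and expert $i$,
$$\sum_{t\in I}\rho_t(i)\le\frac{2\Lambda+35}{\eta_k}+64m^2\eta_k|I|. \tag{10}$$

To handle changing comparators, write $u_t(i)=\int_0^1\mathbb 1\{u_t(i)>y\}\,dy$. The set $\{t\in[r,s]:u_t(i)>y\}$ is a union of $n(i,y)$ maximal intervals. Counting their left endpoints gives
$$\sum_i\int_0^1n(i,y)\,dy=\sum_i\Big(u_r(i)+\sum_{t=r}^{s-1}\big(u_{t+1}(i)-u_t(i)\big)_+\Big)=1+P.$$
Their lengths, summed and integrated in the same way, total $\tau$. Applying (10) to each interval, and using $2\Lambda+35\le46\ln(2N)$, we get
$$\sum_{t=r}^s\sum_iu_t(i)\rho_t(i)\le\frac{46D}{\eta_k}+64m^2\eta_k\tau. \tag{11}$$

**Regret of $\mathcal B^K$ to $\mathcal A^k$.** For $j\ge2$, the combiner $\mathcal B^j$ has $W=(\ln(1+4^j)+3)/\eta_j\le4j/\eta_j$. Apply (5) to $\mathcal B^k$ (if $k>1$) and (4) to $\mathcal B^{k+1},\ldots,\mathcal B^K$. Since $\eta_j=2^{j-k}\eta_k$, the expected regret on $[r,s]$ is at most
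$$\sum_{j=k}^K\frac{4j}{\eta_j}+2\eta_k\tau+\sum_{j=k+1}^K4^{-j}\eta_j\tau\le\frac{16k}{\eta_k}+3\eta_k\tau. \tag{12}$$

**Choice of $k$.** Take the largest $k$ with $\eta_k\le\sqrt{D/\tau}$. It exists because $\eta_1\le1/\sqrt T$ and $D\ge1$.

If $k>1$, the minimality of $K$ gives $\eta_1>1/(2\sqrt T)$, so $2^{k-1}=\eta_k/\eta_1\le2\sqrt{DT/\tau}$. In all cases,
$$k\le2+\tfrac12\log_2D+\tfrac12\log_2(T/\tau)\le4D.$$

Adding (11) and (12) bounds the regret by $110D/\eta_k+(64m^2+3)\eta_k\tau$. Either $k=K$ or $2\eta_k>\sqrt{D/\tau}$, and therefore
$$\frac1{\eta_k}\le2\sqrt{\frac\tau D}+\frac{2\Gamma}{\varepsilon}.$$
Together with $\eta_k\tau\le\sqrt{\tau D}$ and $\Gamma=O(\ln(NT)\ln T)$, this proves the theorem. ∎

### 4.4 Proof of Lemma 6

Let two loss sequences differ in round $t_0$, and mark the quantities of the second run with a prime. If $t_0$ precedes the start of the recursion, there is nothing to prove. Otherwise put $\sigma_t=\sum_{v<t}(\mu_v-\mu_v')$, summing from the start of the recursion. We show by induction that
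$$|\sigma_t|\le\eta\qquad\text{and}\qquad\ln\frac{p_t(i)}{p_t'(i)}\in[\sigma_t-\eta,\sigma_t+\eta]\quad\text{for all }i. \tag{13}$$
Both claims of the lemma follow from (13).

The runs agree for $t\le t_0$. For $t\ge t_0$, let $\tilde p(i)=p_t(i)e^{\mu_t-\eta\ell_t(i)}$. Then
$$\ln\frac{\tilde p(i)}{\tilde p'(i)}\in[\sigma_{t+1}-\eta,\sigma_{t+1}+\eta]. \tag{14}$$
For $t=t_0$ this holds because $|\ell_t(i)-\ell_t'(i)|\le1$. For $t>t_0$ it follows from (13).

Suppose $\sigma_{t+1}>\eta$. Then $\tilde p(i)>\tilde p'(i)$ for all $i$, so $p_{t+1}\ge p_{t+1}'$ in every coordinate. The inequality is strict wherever $p_{t+1}'(i)>\beta/N$, and such an $i$ exists because $\beta<1$. This is impossible for two distributions. By symmetry, $|\sigma_{t+1}|\le\eta$.

The interval in (14) thus contains $0$. Taking the maximum of both weights with $\beta/N$ gives a log-ratio between $0$ and the one in (14). Hence (13) holds at $t+1$. ∎

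### 4.5 Proof of Lemma 7

Fix the starting round $a$ and $p_a$. Imagine that the phase is never stopped, so that the weights, the recommendations and $V_t$ are defined up to round $T$. This agrees with the real phase until its test halts. Because the adversary is oblivious, the weights are deterministic and the slots are independent.

Write $G_i(v,v')=\sum_{t=v}^{v'-1}(\mu_t-\eta\ell_t(i))$. We use two definitions.

- A slot *surges by round $t$* if, for some $a\le v<v'\le t$, it recommends one expert $i$ throughout $[v,v'-1]$ and $G_i(v,v')\ge10$.
- A slot is *good at $t$* if it surges by $t$, or if it is an anchor whose expert $i$ has $G_i(a,t)\ge-1$.

**Lemma 8.** *For every fixed $t\in[a,T]$, either each anchor or each scout is good at $t$ with probability at least $e^{-30}$.*

Let $i_j$ be the expert of anchor $j$. Let $d_j$ be the first $t\in[a,T]$ with $G_{i_j}(a,t)\le-6$, or $\infty$ if there is none. The *failure event* is that, for some $j$ with $d_j<\infty$, no slot is good at $d_j$.

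The time $d_j$ depends only on anchor $j$. Conditioning on that anchor and applying Lemma 8 to the other slots, we bound the failure probability by
$$m(1-e^{-30})^{m-1}\le2e^{34}e^{-54}<\frac1{26}.$$

Assume there is no failure, and let $j^*$ attain $d^*=\max_jd_j$. Following anchor $j^*$ shows that
$$V_t\ge-7\qquad\text{for all }t\le\min(d^*,T). \tag{15}$$
We claim that if $d^*<\infty$, then $V_t\ge4$ for some $t\le d^*$.

*Case 1: some slot surges by $d^*$, on $[v,v'-1]$.* Follow anchor $j^*$ on $[a,v-1]$ and then that slot. Since $v<d^*$, the first part gains more than $-6$. Hence $V_{v'}\ge4$.

*Case 2: no slot surges by $d^*$.* Some slot is good at $d^*$, so some anchor $j$ has $G_{i_j}(a,d^*)\ge-1$. By the definition of $d_j$, we get $G_{i_j}(d_j,d^*)\ge5$. Some slot is also good at $d_j$, so some anchor $j'$ has $G_{i_{j'}}(a,d_j)\ge-1$. Following $j'$ on $[a,d_j-1]$ and then $j$ gives $V_{d^*}\ge4$.

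This proves the claim. On $\mathcal E$, the stopping test halts whenever $V_t\ge4$. So if it halts at $a'$, then $a'\le\min(d^*,T)$, and (15) gives $V_{a'}+3\ge-4$. Halting also requires $|V_{a'}+3|\ge5$. Therefore $V_{a'}\ge2$. ∎

### 4.6 Proof of Lemma 8

Unrolling (6) gives, for $f<v'$,
$$p_{v'}(i)=\max\Big(p_f(i)e^{G_i(f,v')},\ \frac\beta N\max_{f<v\le v'}e^{G_i(v,v')}\Big)\le p_f(i)\max_{f\le v\le v'}e^{G_i(v,v')}. \tag{16}$$

Every anchor is good at $a$, so assume $t>a$. Let $q(i)=\max_{a\le v\le t}p_v(i)$, and call $i$ a *riser* if $q(i)\ge e^{10}p_a(i)$.

**Case 1: the risers have total $q$-mass below $1/4$.** Call an expert *bad* if an anchor holding it would not be good at $t$. By (16), a bad expert satisfies $p_t(i)\le p_a(i)/e+e^{10}\beta/N$. The bad experts thus have $p_t$-mass at most $e^{-1}+e^{-3}<1/2$.

The experts that are neither bad nor risers therefore have $p_t$-mass at least $1/4$. Each of them has $p_a(i)\ge e^{-10}p_t(i)$. So an anchor is good with probability at least $e^{-10}/4$.

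**Case 2: the risers have total $q$-mass at least $1/4$.** Consider one scout, with threshold noise $\zeta_0$ and query noises $\zeta_{v,i}$ for $v\in[a,t]$ and $i\in[N]$.

*Step 1: controlling the noise.* Call $i$ *clean* if $|\zeta_{v,i}|\le1/2$ for all $v$. We require that

1. $|\zeta_0|\le1/2$;
2. the set $R$ of clean risers carries at least half of the $q$-mass of the risers;
3. $\sum_{i\text{ not clean}}q(i)\max_ve^{\zeta_{v,i}}\le1$.

The first condition fails with probability at most $\omega$. Each expert fails to be clean with probability at most $T\omega$, so by Markov's inequality the second fails with probability at most $2T\omega$.

For the third, a variable $\zeta\sim\mathrm{Lap}(2\nu)$ satisfies
$$\mathbb E\big[e^{|\zeta|}\mathbb 1\{|\zeta|>1/2\}\big]=\frac{\omega e^{1/2}}{1-2\nu}\le2\omega.$$
Since $\sum_iq(i)\le T$, the sum in the third condition has expectation at most $2T^2\omega$. All three conditions therefore hold with probability at least $1-5T^2\omega\ge1/2$. Fix such noise.

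*Step 2: selecting a riser.* Query $(v,i)$ is above the noisy threshold exactly when
$$\theta_i\le z_{v,i}:=p_v(i)\,e^{\zeta_{v,i}-\zeta_0-10}.$$
For clean $i$,
$$e^{-11}p_v(i)\le z_{v,i}\le e^{-9}p_v(i). \tag{17}$$

Put $z_i=\max_{a\le v\le t}z_{v,i}$. Clean non-risers contribute at most $e\sum_ip_a(i)=e$ to $\sum_iz_i$, and experts that are not clean contribute at most $e^{-9}$. Hence
$$\sum_{i\notin R}z_i\le3,\qquad\sum_{i\in R}z_i\ge e^{-11}/8.$$

The scout selects a member of $R$ by round $t$ if $\theta_i>z_i$ for all $i\notin R$ and $\theta_i\le z_i$ for some $i\in R$. By independence, this has probability at least
$$e^{-3}\big(1-\exp(-e^{-11}/8)\big)\ge e^{-14}/9.$$

*Step 3: selecting it early.* Fix $i\in R$ and all $\theta_j$ with $j\ne i$. The event that the scout selects $i$ by round $t$ has the form $\{\theta_i\le y_i\}$. Here $y_i\in[0,z_i]$ is the largest $z_{v,i}$ among the queries with $v\le t$ that precede every above-threshold query of another expert, or $0$ if there is none.

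By the concavity of $1-e^{-y}$,
$$\Pr(\theta_i\le e^{-13}y_i)\ge e^{-13}\Pr(\theta_i\le y_i).$$
The selection events for different $i$ are disjoint. So, with probability at least $e^{-27}/9$, the scout selects some $i\in R$ at a round $f\le t$, and
$$\theta_i\le e^{-13}z_i\le e^{-22}q(i).$$

*Step 4: the selected expert surges.* Let $v'\in[a,t]$ attain $q(i)$. By (17), query $(v',i)$ is above the threshold, so $f\le v'$.

If $f=a$, then $p_f(i)\le e^{-10}q(i)$ because $i$ is a riser. If $f>a$, query $(f-1,i)$ was below the threshold, so (17) gives $p_{f-1}(i)<e^{11}\theta_i\le e^{-11}q(i)$. A weight grows by a factor of at most $e^\eta\le e$ in one round, so again $p_f(i)\le e^{-10}q(i)$.

In particular $f<v'$, and (16) yields some $v\in[f,v')$ with $G_i(v,v')\ge10$. Thus the scout surges by $t$. Including Step 1, this happens with probability at least $e^{-27}/18\ge e^{-30}$. ∎

## 5 Conclusion and Future Work

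Sequential merging by a bounded-state predictor remains effective under differential privacy. Combined with a shortlist whose gains pay for its renewal, it yields one private algorithm for adaptive regret and dynamic regret on every interval. In particular, the minimax tracking regret against oblivious adversaries is $\widetilde\Theta(\min\{T,\sqrt{ST}+S/\varepsilon\})$ for $1\le S<T$, and it is attained without knowing $S$.

A factor of $\ln(NT)\ln T$ still separates our upper and lower bounds on the privacy term, and we do not claim that either is exact. Our combiner is analyzed through the marginal law of its noise, so a high-probability bound over all intervals would require a further argument. It would also be useful to reduce the shortlist to a practical size.

## Appendix A. Proof of Proposition 5

Let $n=\min\big(\lfloor T/(S+1)\rfloor,\lceil\ln N/(2\varepsilon)\rceil\big)$, and divide the first $(S+1)n$ rounds into $S+1$ blocks of length $n$. Start with all losses equal to one, and modify the blocks in order.

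Under the current loss sequence, some expert $i$ is played at most $n/N$ times in expectation during the next block. Set its losses in that block to zero. The plays in the block depend on at most $n-1$ of these changes. Applying the definition of privacy $n-1$ times, the expected number of plays of $i$ in the block becomes at most
$$e^{\varepsilon(n-1)}\,\frac nN\le\frac n{\sqrt N}.$$
Modifying later blocks does not affect this number, because the algorithm is online.

The comparator that follows the chosen experts has at most $S$ switches and zero loss on the blocks. Any remaining rounds contribute no regret. The expected regret is therefore at least
$$\Big(1-\frac1{\sqrt2}\Big)(S+1)n\ \ge\ \frac18\min\Big(T,\frac{(S+1)\ln N}{\varepsilon}\Big).\qquad∎$$
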